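# The Last Iterate of Loss-Based Sample Reweighting: Exact Convergence Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-based reweighting gives more weight to samples whose current loss is high. Sow et al. (2025) support it with a convergence bound for the averaged iterate, valid when no weight exceeds twice the uniform weight. Training, however, returns the last iterate. We determine its worst-case exponent for full-batch training on convex interpolating losses with a smooth mean. For each of their strategies LinUpper, Quadratic and Extremes, at every temperature $r$, the worst-case excess loss after $T$ steps is
$$T^{-1+\tanh(1/(2r))+o(1)}.$$
At the lowest temperature that keeps all weight ratios within 2, this is $T^{-2/3+o(1)}$, whereas uniform weights give $O(1/T)$. No non-increasing step size schedule in the standard range removes the gap. The slowdown comes from the min–max normalization of the losses: under linear step size decay, LinUpper applied to ranks attains $O(1/T)$. We also give minibatch bounds, and show that a polynomial slowdown persists when the sample losses share one smoothness constant.

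## 1 Introduction

Per-sample losses are a by-product of every forward pass, which makes them a cheap signal for weighting data. Sow et al. (2025) rescale the losses in a batch by their minimum and maximum, apply a fixed score, and take a softmax at temperature $r$. Their preferred score, LinUpper, down-weights low losses. They prove that, with weights capped at $2/M$ for $M$ samples, down-weighting small loss gaps adds a nonpositive term to the usual $O(1/T)$ bound.

That bound concerns the average of the iterates, while their large models are evaluated at the final checkpoint. Their one last-iterate bound, for a momentum method, contains a further term of uncontrolled sign. For uniform gradient descent the distinction is harmless, because each step lowers the loss. A reweighted step lowers only the current weighted loss. We therefore ask:

*How good is the model with which a reweighted run ends, and how does the answer depend on the cap?*

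Two obstacles stand in the way of a sharp answer. First, existing last-iterate techniques can lose polynomial factors that are not real, so an upper bound alone says little. Second, a lower bound cannot choose the weights. The rule computes them from the losses, and LinUpper always favors the samples that are doing worst.

Our contributions are as follows.

**Exact Exponent.** Weights within a ratio $K$ of each other give last-iterate error $O(T^{-2/(1+K)})$. Our main result is that, for every $K>1$, this exponent is attained by the three strategies themselves, without sampling noise and for any non-increasing step sizes.

**Cause and Remedies.** Rules that maximize a fixed penalized objective, including rank-based rules, attain $O(1/T)$ under linear decay. For normalized rules, a final uniform phase restores this rate if and only if it occupies a constant fraction of training.

**Per-Sample Smoothness.** Under exactly the assumptions of Sow et al., the cap $2/M$ and their sign condition yield the exponent $2/3$ for small steps, and no better. LinUpper remains polynomially slower than uniform weighting there.

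## 2 Related Work

**Loss-Based Reweighting.** The algorithms and the averaged-iterate bound are due to Sow et al. (2025). Kawaguchi and Lu (2020) observed that rank-based sample selection is a subgradient method on a fixed objective, an idea we use in Proposition 3. We know of no earlier last-iterate lower bound that separates capped loss-based reweighting from uniform weighting.

**Last-Iterate Convergence.** On Lipschitz convex problems the last iterate loses a logarithmic factor (Shamir and Zhang, 2013; Harvey et al., 2019), which suitable step size decay removes (Jain et al., 2019; Zamani and Glineur, 2023). For unweighted SGD on smooth interpolating losses, Attia et al. (2025) proved the rate $T^{-1+\eta L/2}$. Schliserman and Koren (2026) showed that the true rate is $1/T$ up to logarithms. Under reweighting, by contrast, the polynomial loss is real. A polynomial gap between last and averaged iterates is also known for saddle point problems (Golowich et al., 2020).

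**Techniques.** Our upper bounds adapt the moving comparator of Zamani and Glineur (2023), written with a Moreau envelope as potential (cf. Davis and Drusvyatskiy, 2019). For $K=1$, Theorem 5(a) recovers an intermediate bound of Attia et al. (2025). The lower-bound construction is new, and it uses the interpolation theorem of Taylor et al. (2017).

## 3 Preliminaries: Normalized Reweighting & Goal

Let $f=\frac1M\sum_{i=1}^M f_i$ on $\mathbb R^d$. Given nonnegative weights that sum to one, the update is
$$\theta^{t+1}=\theta^t-\eta_t\sum_i w_{i,t}\nabla f_i(\theta^t).\tag{1}$$

**Assumption 1 (Convexity and interpolation).** The $f_i$ are convex and differentiable, with a common minimizer $\theta^*$ such that $\|\theta^0-\theta^*\|\le R$.

**Assumption 2 (Smooth mean).** The function $f$ is $L$-smooth.

Assumption 2 is the usual one for gradient descent. Sow et al. take $L$ to be the largest per-sample constant, and we treat that case in Section 5. We write
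$$f^*=f(\theta^*),\qquad S=\sum_{t<T}\eta_t,\qquad \varepsilon_K=\frac{K-1}{K+1}.$$
The term that reweighting adds to their bound is the time average of
$$\delta^t=\sum_i\Big(\frac1M-w_{i,t}\Big)\big(f_i(\theta^t)-f_i(\theta^*)\big).$$

A *normalized rule* sets
$$w_{i,t}\propto\psi\Big(\frac{f_i(\theta^t)-f_{\min}}{f_{\max}-f_{\min}}\Big).\tag{2}$$
Here $f_{\min}$ and $f_{\max}$ are the current extreme losses, as in their reference implementation. The weights are uniform if the two coincide.

We call $\psi:[0,1]\to[1,K]$ *admissible with ratio $K$* if it is Lipschitz and rises monotonically from $1$ to $K$ on some interval $[u_-,u_+]$. The three strategies are admissible with $K=e^{1/r}$, so that $\varepsilon_K=\tanh(1/(2r))$:

- **LinUpper:** $\psi(u)=\exp(\min\{2u,1\}/r)$, rising on $[0,\frac12]$.
- **Quadratic:** $\psi(u)=\exp(4u(1-u)/r)$, rising on $[0,\frac12]$.
- **Extremes:** $\psi(u)=\exp(|2u-1|/r)$, rising on $[\frac12,1]$.

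Our goal is the worst case of $f(\theta^T)-f^*$ over all instances, with $M$ and $d$ unrestricted.

## 4 Approach

### 4.1 Technical Challenge: Raising the Loss While Favoring High Losses

A step that lowers the weighted loss can remove one unit of loss from heavily weighted samples and add almost $K$ units to lightly weighted ones. To repeat this exchange, most of the loss must sit on light samples. LinUpper appears to forbid this.

We get around it with a heavy-tailed loss profile. A few samples set $f_{\max}$, while most of the total loss lies on samples whose normalized loss is near zero. As the hardest samples are learned, $f_{\max}$ falls, the next group becomes heavy, and the exchange repeats on a shorter time scale. The work lies in realizing this path with convex losses at the fastest possible pace.

### 4.2 The Exact Exponent

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold. If $\max_i w_{i,t}\le K\min_i w_{i,t}$ and $\eta_t\le 1/(KL)$ for all $t$, then*
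$$f(\theta^T)-f^*\le 12LR^2(1+LS)^{-1+\varepsilon_K}.$$

**Theorem 2 (Matching lower bound).** *Let $\psi$ be admissible with ratio $K>1$, and let $0<\varepsilon<\varepsilon_K$. There is $c=c(\psi,\varepsilon)>0$ with the following property. For all $L,R>0$, $T\geq1$ and $1/L\ge\eta_0\ge\dots\ge\eta_{T-1}>0$, there is an instance satisfying Assumptions 1 and 2 on which (1)–(2) gives*
$$f(\theta^T)-f^*\ge cLR^2(1+LS)^{-1+\varepsilon}.\tag{3}$$
*For LinUpper, this instance has $f_i(\theta^*)=0$ for all $i$ and $\delta^t\le0$ for all $t$.*

*Proof.* See Appendices A and B. ∎

Three consequences follow.

(i) For $S=\Theta(T/L)$, the exponent is $1-\varepsilon_K=2/(1+K)$. At $r=1/\ln2$, LinUpper obeys the cap $2/M$ and has exponent $2/3$. The temperatures $2$, $1$ and $0.4$ reported by Sow et al. give about $0.76$, $0.54$ and $0.15$.

(ii) For $\eta_t\le1/(KL)$, the step-weighted average of the same run has excess loss at most $KR^2/(2S)$. Uniform gradient descent ends at most $R^2/(2S)$ above the optimum.

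(iii) The lower bound depends on the schedule only through $S$, so decaying the step size does not help.

### 4.3 Restoring the Uniform Rate

The cap alone does not force a slowdown.

**Proposition 3 (Fixed objectives).** *Let Assumptions 1 and 2 hold. Let $\mathcal W$ be a compact set of weight vectors capped at $K/M$, and let $\Omega$ be continuous on $\mathcal W$. Suppose the weights at $\theta$ maximize $\sum_iw_if_i(\theta)-\Omega(w)$ over $\mathcal W$, and some maximizer at $\theta^*$ has all entries at least $1/(KM)$. If $\eta_t=\eta(T-t)/T$ with $\eta\le1/(2K^3L)$, then*
$$f(\theta^T)-f^*\le\frac{6KR^2}{\eta T}.$$

This covers LinUpper applied to normalized ranks: take $\Omega=0$ and let $\mathcal W$ consist of the permutations of one vector. It also covers the exact solution of the capped KL-regularized program by which Sow et al. motivate LinUpper (their Proposition 1). That solution and LinUpper therefore have different exponents under the same schedule.

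A second remedy is to switch reweighting off near the end.

**Proposition 4 (Final uniform phase).** *Let Assumptions 1 and 2 hold. Use a constant step $\eta\le1/(KL)$, an admissible rule of ratio $K>1$ for $T-N$ steps, and uniform weights for the last $N\geq1$ steps. Then*
$$f(\theta^T)-f^*\le\frac{12R^2}{\eta T}\Big(\frac TN\Big)^{\varepsilon_K}.$$
*If $1/(\eta L)\le N\le T/2$ and $0<\varepsilon<\varepsilon_K$, some instance has excess loss at least $c(\psi,\varepsilon)\frac{R^2}{\eta T}(T/N)^{\varepsilon}$.*

*Proof.* Both propositions are proved in Appendix A. ∎

The curriculum of Sow et al. is near-uniform at the start. For the worst-case last iterate, the uniform phase is needed at the end.

## 5 Analysis Under Per-Sample Smoothness and Minibatching

We now adopt the assumptions of Sow et al. exactly. For a minibatch of size $b$, the sums in (1) and in $\delta^t$ run over the batch, and $1/M$ becomes $1/b$.

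**Theorem 5.** *Let $K>1$, and consider instances satisfying Assumption 1 in which every $f_i$ is $L$-smooth.*

*(a) Draw each minibatch uniformly and independently of the past. Suppose $w_{i,t}\le K/b$, $\mathbb E[\delta^t\mid\text{past}]\le0$ and $\eta_t\le\eta\le1/(2KL)$. Then, with $a=1-\eta L$,*
$$\mathbb E f(\theta^T)-f^*\le12LR^2(1+LS)^{-2a/(a+K)}.$$

*(b) For $0<\varepsilon<\varepsilon_K$ and steps as in Theorem 2, there are an instance and full-batch weights with $w_{i,t}\le K/M$ and $\delta^t<0$ that satisfy (3), with $c=c(K,\varepsilon)$.*

*(c) For LinUpper at any temperature $r$, there are $c_r,\varepsilon'_r>0$ such that, for steps as in Theorem 2, some instance has $f(\theta^T)-f^*\ge c_rLR^2(1+LS)^{-1+\varepsilon'_r}$ in the full-batch case.*

*Proof.* See Appendices A and B.5. ∎

Part (a) needs no lower bound on the weights. For $K=2$ and their minibatch step $\eta=1/(8L\sqrt T)$, parts (a) and (b) show that the worst case over batch sizes and such schemes is $T^{-1/3+o(1)}$. Their bound for the average is $O(T^{-1/2})$.

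## 6 Conclusion

The weight ratio of a normalized rule sets the worst-case exponent of its last iterate. Averaging, rank normalization with linear decay, or a long final uniform phase restores the rate $1/T$. These are statements about convex instances built for a given schedule, and they do not contradict the empirical gains of Sow et al. We leave open the exact exponent of LinUpper under per-sample smoothness, at a fixed batch size, and with momentum.

# Appendix

## A Proofs of the Upper Bounds

Keeping the weights as given, subtract constants so that every $f_i(\theta^*)=0$. For convex $\Phi\ge0$, let
$$E^\Phi_\tau(\theta)=\min_u\Big\{\Phi(u)+\frac{\|\theta-u\|^2}{2\tau}\Big\},\qquad E_\tau=E^f_\tau.$$
Smoothness and $\|\nabla f\|^2\le2Lf$ give $\sqrt{f(\theta)}\le\sqrt{f(u)}+\sqrt{L/2}\,\|\theta-u\|$. By Cauchy–Schwarz,
$$f\le(1+L\tau)E_\tau.\tag{4}$$

**Lemma 1.** *Let $\tau_T=2/L$, $\eta_t\le\tau_t-\tau_{t+1}\le2/L$, $d_t=\tau_t/\tau_{t+1}-1$ and $\epsilon_t\in[0,1]$. Suppose*
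$$\mathbb E E_{\tau_{t+1}}(\theta^{t+1})\le(1+\epsilon_td_t+d_t^2/2)\,\mathbb EE_{\tau_t}(\theta^t)$$
*for all $t$. Then*
$$\mathbb Ef(\theta^T)\le\frac{12R^2}{\tau_0}\prod_{t<T}(\tau_t/\tau_{t+1})^{\epsilon_t}.$$
*If all $\epsilon_t\le\epsilon\le1$, this is at most $12LR^2(1+LS)^{\epsilon-1}$.*

*Proof.* Since $d\le\log(1+d)+d^2/2$, the $t$-th factor is at most $(1+d_t)^{\epsilon_t}e^{d_t^2}$. From $\tau_t-\tau_{t+1}\le\tau_T$ and $\tau_t\le2\tau_{t+1}$ we get $d_t^2\le2\tau_T(1/\tau_{t+1}-1/\tau_t)$, so $\sum_td_t^2\le2$. Now use (4), $E_{\tau_0}(\theta^0)\le R^2/(2\tau_0)$ and $3e^2/2<12$. The last claim follows from $\tau_0/\tau_T\ge1+LS/2$. ∎

**Proof of Theorem 1.** Let $K_t\le K$ be the weight ratio at step $t$. Put
$$a_t=M\min_iw_{i,t}\in[1/K_t,1],\qquad F_t=a_t^{-1}\sum_iw_{i,t}f_i.$$
Then $f\le F_t\le K_tf$. Since $K_tf-F_t$ is convex, $F_t$ is $K_tL$-smooth. Update (1) is a gradient step of size $a_t\eta_t\le1/(K_tL)$ on $F_t$. The descent lemma and convexity therefore give, for every $u$,
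$$\|\theta^{t+1}-u\|^2\le\|\theta^t-u\|^2-2a_t\eta_t\big(f(\theta^{t+1})-K_tf(u)\big).\tag{5}$$
Summing (5) at $u=\theta^*$ gives the bound on the average in Section 4.2.

Let $\tau_T=2/L$ and $\tau_t=\tau_{t+1}+(1+K_t)a_t\eta_t$. The increments lie in $[\eta_t,2/L]$. Put $y=a_t\eta_t/\tau_{t+1}$ and $\vartheta=y/(1+2y)$.

Test $E_{\tau_{t+1}}(\theta^{t+1})$ at $(1-\vartheta)u+\vartheta\theta^{t+1}$, and apply convexity and (5). The coefficient of $f(\theta^{t+1})$ is $\vartheta-y(1-\vartheta)^2\le0$. Hence
$$E_{\tau_{t+1}}(\theta^{t+1})\le(1-\vartheta+K_ty)f(u)+(1-\vartheta)^2\big(1+(K_t+1)y\big)\frac{\|\theta^t-u\|^2}{2\tau_t}.$$
We have $\vartheta\ge y-2y^2$ and $(1-\vartheta)^2(1+2y)\le1+y^2$. So both coefficients are at most
$$1+(K_t-1)y+2y^2\le1+\varepsilon_{K_t}d_t+d_t^2/2.$$
Minimize over $u$ and apply Lemma 1. ∎

**Proof of Proposition 4.** In the preceding proof, $K_t=1$ for the last $N$ steps. Lemma 1 gives the bound $12R^2\tau_0^{\varepsilon_K-1}\tau_{T-N}^{-\varepsilon_K}$, where $\tau_0\ge\eta T$ and $\tau_{T-N}\ge\eta N$.

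For the lower bound, apply Theorem 2 to the first $T-N$ steps with smoothness $L'=1/(4\eta N)\le L$. Each uniform step satisfies
$$f(\theta^{t+1})\ge f(\theta^t)-\eta\|\nabla f(\theta^t)\|^2\ge\big(1-\tfrac1{2N}\big)f(\theta^t),$$
so at least half of the excess loss remains. ∎

**Lemma 2.** *Let $0<a\le\bar a$. Suppose a random point $\theta^+$ satisfies $\mathbb E\|\theta^+-u\|^2\le\|\theta-u\|^2-2\eta(a\Phi(\theta)-\bar a\Phi(u))$ for all $u$. Then*
$$\mathbb EE^\Phi_\tau(\theta^+)\le\big(1+(\bar a-a)\eta/\tau\big)E^\Phi_{\tau+(\bar a+a)\eta}(\theta).$$

*Proof.* Test at $(1-\vartheta)u+\vartheta\theta$ with $\vartheta=a\eta/(\tau+\bar a\eta)$, and apply the hypothesis at that point. After using convexity, the terms in $\Phi(\theta)$ cancel, leaving
$$\Big(1+\frac{(\bar a-a)\eta}\tau\Big)\Big[\Phi(u)+\frac{\tau+(\bar a-a)\eta}{2(\tau+\bar a\eta)^2}\|\theta-u\|^2\Big].$$
Finally, $(\tau+(\bar a-a)\eta)(\tau+(\bar a+a)\eta)\le(\tau+\bar a\eta)^2$. ∎

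**Proof of Theorem 5(a).** The weighted batch loss $F$ satisfies $\|\nabla F\|^2\le2LF$. Hence
$$\|\theta^{t+1}-u\|^2\le\|\theta^t-u\|^2-2\eta_t\big(aF(\theta^t)-F(u)\big).$$
Given the past, $\mathbb EF(\theta^t)\ge f(\theta^t)$ and $\mathbb EF(u)\le Kf(u)$. Apply Lemma 2 with $\bar a=K$. Then apply Lemma 1 with increments $(K+a)\eta_t$ and $\epsilon_t=(K-a)/(K+a)$. ∎

**Proof of Proposition 3.** Let $\Phi(\theta)$ be the maximum value at $\theta$ minus the maximum value at $\theta^*$. It is convex, it satisfies $\Phi\ge f/K$, and the update direction $g_t$ is a subgradient of $\Phi$ at $\theta^t$. The weighted loss is $KL$-smooth and at most $Kf$, so $\|g_t\|^2\le2K^3L\Phi(\theta^t)$. Thus Lemma 2 applies with $\bar a=1$ and $a_t=1-K^3L\eta_t$.

Set $\tau_T=1/L$ and $\tau_t=\tau_{t+1}+(1+a_t)\eta_t$. Then $\tau_{t+1}\ge\sum_{k\ge t}\eta_k\ge T\eta_t^2/(2\eta)$, so
$$\prod_t\big(1+K^3L\eta_t^2/\tau_{t+1}\big)\le e.$$
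By (4) and $\tau_0\ge\eta T/2$, we get $f(\theta^T)\le2KE^\Phi_{1/L}(\theta^T)\le2eKR^2/(\eta T)$. ∎

## B Proofs of the Lower Bounds

We prescribe a trajectory and use losses $f_i=h+\tilde f_i$. The explicit parts $\tilde f_i$ produce the desired weights. The common part $h$ cancels in (2) and supplies the missing gradient. Its existence will follow from this result.

**Interpolation theorem** (Taylor et al., 2017). *Finitely many triples $(x_i,p_i,h_i)$ are points, gradients and values of a $C$-smooth convex function if and only if, for all $i,j$,*
$$h_j-h_i-\langle p_i,x_j-x_i\rangle\ge\frac{\|p_i-p_j\|^2}{2C}.\tag{6}$$

It extends to Hilbert spaces by projecting onto the span of the data.

Fix $\psi$ and $\varepsilon\in(0,\varepsilon_K)$, and put $\alpha=(1+\varepsilon)/2$ and $\beta=(1-\varepsilon)/2$. Then
$$\alpha+\beta=1,\qquad\alpha-\beta=\varepsilon,\qquad\varepsilon/\beta<K-1.$$
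Let $\tilde\psi(u)=\psi(u_-+(u_+-u_-)u)$. By decreasing $u_+$, we may assume $\tilde\psi<K$ on $[0,1)$. Constants $c,C>0$ never depend on $T$ or on the step sizes.

### B.1 The Loss Profile

Fix a smooth convex $j$ with $j=0$ on $(-\infty,-1]$, $j(z)=z$ on $[1,\infty)$, and $j''>0$ in between. For $n\in(0,1]$, define
$$U=e^{-(1+n)j},\qquad\omega=\tilde\psi\circ U,\qquad I=\int e^zU(z)\,dz,\qquad q(z)=\frac{e^zU(z)}I,$$
$$W(z)=\int\omega(y)q(y-z)\,dy.$$
Here $z$ will be a shifted log-rank of a sample, $U$ its relative loss, $\omega$ its weight, and $q$ the density of the total loss.

Let $Q$ be the distribution function of $q$. The measure $\mu=-d\omega$ has mass $K-1$ and is supported in $[-1,\infty)$. Since
$$W(z)=1+\int Q(y-z)\,\mu(dy),$$
the function $W$ is smooth and decreases from $K$ to $1$, with $W(0)>1$.

**Lemma 3.** *There are $n$, $A>0$ and a smooth even probability density $k$ with the following properties. The functions $k,k'$ decay exponentially, and the Fourier transform $\hat k$ is positive with Gaussian decay. Moreover,*
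$$A<K-W(0),\qquad A\beta>\varepsilon W(0),\qquad A\beta>W(0)-1,\tag{7}$$
$$B_0(z):=W(z)-W(0)+2A\int_0^zk\ \ge\ c\min\{z^2,1\}\quad\text{for all }z.$$

*Proof.* Let $n\to0$, so that $nI\to1$. We have $0\le\omega-1\le Ce^{-j}$. The function $e^zU$ and each of its derivatives are $O(\min\{e^z,1\})$, uniformly in $n$. Dominated convergence gives, in $C^2$ on compact sets,
$$\frac{W(z)-1}n\to\Lambda(z):=\int Q_0(y-z)\,\mu_0(dy).$$
Here $\mu_0=-d(\tilde\psi\circ e^{-j})$, $Q_0(z)=\int_{-\infty}^zq_0$ and $q_0(z)=e^{z-j(z)}$.

On $(-\infty,1)$ we have $q_0'>0$, and on $[1,\infty)$ we have $q_0=1$. Also $\mu_0((-\infty,1))=K-\tilde\psi(1/e)>0$. Hence $\Lambda$ is convex, $\Lambda''(0)>0$, and $d_0:=-\Lambda'(0)\in(0,K-1)$. Fix
$$\max\{d_0,\varepsilon/\beta\}<A<K-1,\qquad d_0/A<\nu<1.$$
Since $W(0)\to1$, (7) holds for small $n$.

Let $k^\varsigma$ be the convolution of $\frac\nu2e^{-\nu|z|}$ with a centered Gaussian of variance $\varsigma$. As $\varsigma$ grows, $k^\varsigma(0)$ decreases continuously from $\nu/2$ to $0$. For small $n$, we can thus choose $\varsigma>0$ so that $k(z)=nk^\varsigma(nz)$ satisfies $2Ak(0)=-W'(0)$. This $k$ has the stated regularity, and $B_0(0)=B_0'(0)=0$. Among intervals of a given length, the centered one has the largest Laplace mass. Therefore
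$$2\int_0^zk\le1-e^{-n\nu z}\qquad(z\ge0).$$

Fix $z_0>\max\{\Lambda(0)/d_0,\,2/(1-\nu)\}$, and consider three ranges.

- For $|z|\le z_0$: the $k^\varsigma$ are uniformly Lipschitz, so $B_0/n\to\Lambda(z)-\Lambda(0)+d_0z$ in $C^2$. The limit is at least $cz^2$, and the error is $o(1)z^2$.
- For $z\ge z_0$: $B_0(z)\ge1-W(0)+2A\int_0^{z_0}k=n(d_0z_0-\Lambda(0)+o(1))>0$.
- For $-z\le-z_0$: the tail of $q$ is exactly exponential beyond $1$, so
$$K-W(-z)=e^{-n(z-2)}(K-W(-2))\le e^{-n\nu z}(K-W(0)).$$
Thus $B_0(-z)\ge(K-W(0)-A)(1-e^{-n\nu z_0})>0$.

Any sufficiently small $n$ now works. ∎

### B.2 The Gradient Correlations

The next lemma provides the inner products between update directions. The function $B$ will be, up to small errors, the rescaled left side of (6).

**Lemma 4.** *There are $\bar h>0$, $\lambda\ge5/n$ and an even function $\rho$ with the following properties. The transform $\hat\rho$ is positive almost everywhere with Gaussian decay, and $|\rho(s)|+|\rho'(s)|\le Ce^{-\alpha|s|}$. The function*
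$$B(s):=e^{\varepsilon s}\big(\bar h+W(\lambda s)\big)-\bar h-W(0)+\int_0^se^{-\beta v}\rho(v)\,dv$$
*satisfies $B'(0)=0$, $B''(0)\ge8\rho(0)$, and $B(s)\ge c_0\min\{s^2,1\}$ for all $s$ and some $c_0>0$.*

*Proof.* Fix $0<\bar h<A\beta/\varepsilon-W(0)$. For large $\lambda'$, set
$$k_{\lambda'}(s)=\lambda'k(\lambda's),\qquad\tilde k=k_{\lambda'}*e^{-\alpha|\cdot|},\qquad\rho=2Ak_{\lambda'}-A\alpha\tilde k.$$
Then
$$\hat\rho(\xi)=2A\hat k(\xi/\lambda')\frac{\xi^2}{\alpha^2+\xi^2},$$
and the decay claims hold. The function $\tilde k$ takes values in $[0,1]$ and is $\alpha$-Lipschitz. By the exponential decay of $k$, $e^{\alpha|s|}\tilde k(s)\to1$ uniformly as $\lambda'\to\infty$.

We compute
$$B'(0)=2Ak(0)(\lambda'-\lambda)+\varepsilon(\bar h+W(0))-A\alpha\tilde k(0).$$
The intermediate value theorem gives $\lambda'=\lambda+O(1)$ with $B'(0)=0$.

Now let $\lambda\to\infty$. Then $B(z/\lambda)\to B_0(z)$ in $C^2$ on compact sets. In particular, $B''(0)=\lambda^2(B_0''(0)+o(1))$, while $\rho(0)=O(\lambda)$. For any fixed $z_1$, this convergence also gives $B(s)\ge cs^2$ on $|s|\le z_1/\lambda$.

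Uniformly for $s\ge z_1/\lambda$, using $W\ge1$ and $\alpha+\beta=1$,
$$B(s)\ge1-W(0)+2A\int_0^{z_1}k-A\alpha-o(1).$$
Uniformly for $s\le-z_1/\lambda$, the integral in $B$ is at least $-A+A\alpha(1-e^{\varepsilon s})/\varepsilon-o(1)$. Hence
$$B(s)\ge e^{\varepsilon s}\big(W(-z_1)-W(0)-A\big)+(1-e^{\varepsilon s})\big(A\beta/\varepsilon-W(0)-\bar h\big)-o(1).$$
By (7), both right sides exceed a positive constant when first $z_1$ and then $\lambda$ are large. ∎

### B.3 The Trajectory and the Explicit Losses

For $\kappa\in(0,1/2]$, define
$$P(s)=\lambda e^{\varepsilon s}q(-\lambda s),\qquad\phi(y)=\sqrt{\kappa^2+y^2}-\kappa,$$
$$Y=\sqrt{P^2+2\kappa P},\qquad\chi=\phi'(Y)=\frac Y{P+\kappa}\in(0,1).$$
Thus $\phi(Y)=P$. We have $P(s)\le Ce^{-4|s|}$, and every derivative of $\log P$ is bounded. It follows that $Y$ and each of its derivatives are $O(e^{-2|s|})$, uniformly in $\kappa$, and that $|\chi'|\le C\chi$. As $\kappa\to0$, $Y\to P$ pointwise with all derivatives, and $\chi\to1$ pointwise.

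Let $\mathcal H_1=L^2(\hat\rho\,d\xi/2\pi;\mathbb C)$, viewed as a real Hilbert space. Let $\mathcal H_2$ be the Sobolev space $H^1(\mathbb R)$. In $\mathcal H_1\oplus\mathcal H_2$, define the curve $\theta(\sigma)=(x(\sigma),\kappa X(\sigma))$ by
$$x(\sigma)(\xi)=\int_\sigma^\infty e^{-\beta v}e^{iv\xi}\,dv,\qquad X(\sigma)(v)=e^{-\beta v}Y(\sigma-v).$$
Write $\theta'(\sigma)=-e^{-\beta\sigma}\zeta(\sigma)$. The first component of $\zeta(\sigma)$ is $e^{i\sigma\xi}$, and the second is a translate of a fixed function. So $\zeta$ and $\zeta'$ are bounded, and
$$\langle\zeta(\sigma),\zeta(\sigma')\rangle=\tilde\rho(\sigma-\sigma'),\qquad\tilde\rho=\rho+\kappa^2\rho_2.$$
Here $\rho_2$ is smooth and even, with $|\rho_2(s)|+|\rho_2'(s)|\le Ce^{-|s|}$ uniformly in $\kappa$. Put $g(\sigma)=-e^\sigma\theta'(\sigma)=e^{\alpha\sigma}\zeta(\sigma)$.

For a *label* $v\in\mathbb R$, define
$$\ell_v(\theta_1,\theta_2)=e^{\varepsilon v}\phi\big(e^{\beta v}\theta_2(v)/\kappa\big).$$
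Evaluation at $v$ is represented in $\mathcal H_2$ by a vector $e_v$ of norm at most $1$ that depends continuously on $v$. So $\ell_v$ is convex, nonnegative and $\kappa^{-3}e^v$-smooth, and it vanishes on $\mathcal H_1\oplus\{0\}$. Along the curve,
$$\ell_v(\theta(\sigma))=\lambda e^{\varepsilon\sigma}q(\lambda(v-\sigma)),\qquad\nabla\ell_v(\theta(\sigma))=\kappa^{-1}e^{\alpha v}\chi(\sigma-v)e_v.\tag{8}$$

Given non-increasing steps and a constant $\Theta\ge1$, set
$$\sigma_t=-\log\Big(1+\sum_{t\le t'<T}\eta_{t'}\Big),\qquad\theta^t=\theta(\sigma_t),\qquad\theta^*=(x(\sigma_0-\Theta),0).$$
Then $\sigma_T=0$ and
$$\|\theta^0-\theta^*\|^2\le C(1+S)^{1-\varepsilon}.\tag{9}$$
For $t<T$, the vector $g_t=(\theta^t-\theta^{t+1})/\eta_t$ is the average of $g$ over $[\sigma_t,\sigma_{t+1}]$ with density $e^{-\sigma}/\eta_t$. Put $g_T=g(0)$.

Finally, let $V=1/\kappa$ and $J=[\sigma_0-V,V]$. For any $C^1$ function $Z$ on $[\sigma_0,0]$ with $|Z-1|+|Z'|\le\kappa$, define
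$$G(\sigma)=\frac1{Z(\sigma)}\int_J\omega(\lambda(v-\sigma))\nabla\ell_v(\theta(\sigma))\,dv,\qquad p_t=g_t-G(\sigma_t).$$

### B.4 The Common Loss

**Lemma 5.** *Fix $\Theta$ large enough and then $\kappa$ small enough. There are $\eta_*,C_1>0$ such that the following holds whenever $\eta_0\le\eta_*$. For every $Z$ as above, there are numbers $h_t$ with $h_T\ge\bar h/2$ for which the triples $(\theta^t,p_t,h_t)$, $0\le t\le T$, and $(\theta^*,0,0)$ satisfy (6) with constant $C_1$, strictly for $i\ne j$.*

*Proof.* Choose $\Theta\geq 1$ so that
$$e^{-\varepsilon\Theta}(\bar h+K)\le c_0/2,\qquad\bar he^{\varepsilon\Theta}\ge4(\bar h+K+\|\rho\|_1+1).$$
Below, $o(1)$ refers to $\kappa\to0$. It is uniform in the schedule, in $Z$, and in $\sigma\in[\sigma_0,0]$.

*Step 1: values.* By (8),
$$N_\sigma(s):=e^{-\varepsilon\sigma}\langle G(\sigma),\theta(\sigma+s)\rangle=\frac1{Z(\sigma)}\int_{\sigma-J}\omega(-\lambda y)e^{-\varepsilon y}\chi(y)Y(y+s)\,dy\ \ge0.$$
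The domain of integration contains $[-V,V]$. By dominated convergence, $N_\sigma(s)\to e^{\varepsilon s}W(\lambda s)$ in $C^2[-\Theta,\Theta]$. The number $N'_\sigma(0)$ depends on $\sigma$ only through $Z$ and the endpoints, so its $\sigma$-derivative is $O(\kappa+e^{-V})$.

Put $p=g-G$ and
$$h(\sigma)=\bar he^{\varepsilon\sigma_0}+\int_{\sigma_0}^\sigma\langle p,\theta'\rangle.$$
Then $h'(\sigma)=-e^{\varepsilon\sigma}(\tilde\rho(0)+N'_\sigma(0))$. Since $B'(0)=0$,
$$h^{(l)}(\sigma)=e^{\varepsilon\sigma}\big(\varepsilon^l\bar h+o(1)\big),\qquad l=0,1,2.\tag{10}$$
We take $h_t=h(\sigma_t)$.

*Step 2: convexity along the curve.* For $\sigma,\sigma+s\in[\sigma_0,0]$, let
$$D_\sigma(s)=e^{-\varepsilon\sigma}\big[h(\sigma+s)-h(\sigma)-\langle p(\sigma),\theta(\sigma+s)-\theta(\sigma)\rangle\big].$$
Expanding $p=g-G$ gives
$$D_\sigma(s)=e^{-\varepsilon\sigma}\big(h(\sigma+s)-h(\sigma)\big)+N_\sigma(s)-N_\sigma(0)+\int_0^se^{-\beta v}\tilde\rho(v)\,dv.$$
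By construction, $D_\sigma(0)=D_\sigma'(0)=0$. There are three ranges.

- For $|s|\le\Theta$, Step 1 gives $D_\sigma''=B''+o(1)$. Hence $D_\sigma(s)=B(s)+o(1)s^2$.
- For $s\ge\Theta$, (10) and $N_\sigma\ge0$ give $D_\sigma(s)\ge\bar he^{\varepsilon s}/2$ for small $\kappa$.
- For $s\le-\Theta$, drop the nonnegative terms $h(\sigma+s)$ and $N_\sigma(s)$. This gives
$$D_\sigma(s)\ge B(s)-e^{\varepsilon s}(\bar h+K)-o(1)\ge c_0/2-o(1).$$

The last estimate also holds when the target is $\theta^*$ with value $0$. Indeed, $\langle G(\sigma),\theta^*\rangle=0$, the $\mathcal H_1$ component of $g$ contributes as for $s=\sigma_0-\Theta-\sigma$, and its $\mathcal H_2$ component contributes $O(\kappa^2)$.

Fix $\kappa$ so small that $\alpha\tilde\rho(0)<\rho(0)$, that $h(\sigma)\ge\bar he^{\varepsilon\sigma}/2$, and that the $o(1)$ terms in these estimates are below $\min\{\rho(0)/2,\,c_0/(4\Theta^2)\}$ in absolute value. Then
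$$D_\sigma(s)\ge c\min\{s^2,1\}\max\{1,e^{\varepsilon s}\}.$$
Since $B''(0)\ge8\rho(0)$, also $D_\sigma(s)\ge3\rho(0)s^2$ for $|s|\le s_1$, where $s_1>0$ is a small constant.

*Step 3: discrete steps.* Let $\Delta_t=\sigma_{t+1}-\sigma_t$, $\Delta_T=0$ and $\eta_*\le1/2$. With $\tau=e^{-\sigma_{t+1}}\ge1$, we have $\Delta_t\le\eta_t/\tau$. Monotonicity of the steps gives $\Delta_{t-1}\ge\eta_t/(\tau+2\eta_t)\ge\Delta_t/2$. So for $t'\ne t$ and $s=\sigma_{t'}-\sigma_t$,
$$\Delta_t,\Delta_{t'}\le\min\{2|s|,\eta_*\}.\tag{11}$$
We have $\langle g'(\sigma),\theta'(\sigma')\rangle=-e^{\alpha\sigma-\beta\sigma'}(\alpha\tilde\rho+\tilde\rho')(\sigma-\sigma')$. Therefore
$$e^{-\varepsilon\sigma_t}\big|\langle g_t-g(\sigma_t),\theta^{t'}-\theta^t\rangle\big|\le\Delta_t\max_{0\le y\le\Delta_t}\Big|\int_0^se^{\alpha y-\beta v}(\alpha\tilde\rho+\tilde\rho')(y-v)\,dv\Big|.$$
Since $\tilde\rho'(0)=0$, we can decrease $s_1$ so that the integrand has modulus at most $\rho(0)$ when $|s|\le s_1$. The error is then at most $2\rho(0)s^2$.

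For all $s$, the error is at most $C\eta_*$, because $\alpha>\beta$. This bound also holds with target $\theta^*$: use the same integral in $\mathcal H_1$ and Cauchy–Schwarz in $\mathcal H_2$.

Take $\eta_*$ small, and write $\bar\sigma=\max\{\sigma_t,\sigma_{t'}\}$. Step 2 now yields
$$h_{t'}-h_t-\langle p_t,\theta^{t'}-\theta^t\rangle\ge c\min\{s^2,1\}e^{\varepsilon\bar\sigma},$$
$$-h_t-\langle p_t,\theta^*-\theta^t\rangle\ge ce^{\varepsilon\sigma_t},\qquad h_t\ge ce^{\varepsilon\sigma_t}.$$

*Step 4: smoothness.* The function $\omega$ is bounded and Lipschitz. With $\kappa$ fixed, $\chi$ and $\chi'$ are $O(e^{-2|s|})$. By (8), $\|p(\sigma)\|+\|p'(\sigma)\|\le Ce^{\alpha\sigma}$. Also $\|g_t-g(\sigma_t)\|\le C\Delta_te^{\alpha\sigma_t}$. With (11), these give
$$\|p_t-p_{t'}\|^2\le C\min\{s^2,1\}e^{2\alpha\bar\sigma},\qquad\|p_t\|^2\le Ce^{2\alpha\sigma_t}.$$
Since $e^{2\alpha\sigma}\le e^{\varepsilon\sigma}$ for $\sigma\le0$, (6) holds strictly for large $C_1$. ∎

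### B.5 Finite Instances

**A common construction.** Assume $\eta_0\le\eta_*$. For $\omega$ and $J$ as above, let
$$m(v)=m_0\gamma e^{\gamma(v-V)},\qquad Z(\sigma)=1+\int_J\big(\omega(\lambda(v-\sigma))-1\big)m(v)\,dv,$$
where $\gamma\in\{1,\lambda\}$ is chosen below. The mass of $m$ on $J$ is at most $m_0$. So $|Z-1|+|Z'|\le\kappa$ for a small constant $m_0\le1/2$.

Give some of the $M$ samples labels $v_i\in J$, in such a way that $\frac1M\sum_i\delta_{v_i}\to m(v)\,dv$ weakly as $M\to\infty$. A labeled sample has $\tilde f_i=\ell_{v_i}/m(v_i)$. The other samples have $\tilde f_i=0$, except for at most two *anchors*. The anchors' losses are smooth, convex, minimized at $\theta^*$, and independent of $M$.

Suppose the weights at $\theta^t$ are proportional to

- $\omega(\lambda(v_i-\sigma_t))$ for labeled samples,
- numbers in $[1,K]$ for the anchors,
- $1$ for the rest.

Then, as $M\to\infty$,
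$$p_t^M:=g_t-\sum_iw_{i,t}\nabla\tilde f_i(\theta^t)\to p_t.$$
The finitely many strict inequalities of Lemma 5 persist for large $M$. So there is a convex $C_1$-smooth function $h$, with minimum $0$ at $\theta^*$, such that $h(\theta^t)=h_t$ and $\nabla h(\theta^t)=p_t^M$.

Set $f_i=h+\tilde f_i$. The weights sum to one, so $\sum_iw_{i,t}\nabla f_i(\theta^t)=g_t$, and update (1) follows the prescribed trajectory exactly. Every $f_i$ is minimized at $\theta^*$, and
$$f(\theta^T)-f^*\ge h_T\ge\bar h/2.\tag{12}$$
For large $M$, the mean of the smoothness constants is at most $C_1+\kappa^{-3}e^V+1$. Restricting all losses to the span of $\theta^0,\dots,\theta^T,\theta^*$ makes the instance finite-dimensional and preserves these properties.

**Rescaling.** Given arbitrary non-increasing steps, choose $\vartheta>0$ with $\vartheta\eta_0\le\eta_*$, and build the instance for the steps $\vartheta\eta_t$. Replace $f_i(\theta)$ by $\vartheta a^2f_i(\theta/a)$, where $a$ is chosen to make the initial distance $R$. The steps $\eta_t$ then produce the iterates $a\theta^t$. Smoothness constants are multiplied by $\vartheta$, and the weights (2) are unchanged. By (9) and (12),
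$$f(\theta^T)-f^*\ge c\,\vartheta R^2(1+\vartheta S)^{\varepsilon-1}.\tag{13}$$

**Proof of Theorem 2.** Take $\gamma=\lambda$. By (8),
$$\frac{\ell_v(\theta^t)}{m(v)}=H_t\,U(\lambda(v-\sigma_t)),\qquad H_t=\frac{e^{\varepsilon\sigma_t+\lambda(V-\sigma_t)}}{Im_0}.$$
At $v_0=\sigma_0-V$, this equals $H_t$ for every $t$. Define the upper anchor by
$$\tilde f_+=\frac{1-u_-}{u_+-u_-}\cdot\frac{\ell_{v_0}}{m(v_0)}.$$
We require the lower anchor to satisfy
$$\tilde f_-(\theta^t)=-\frac{u_-}{u_+-u_-}H_t.$$
If $u_-=0$, take $\tilde f_-=0$. Otherwise, note that the vectors $\theta^t-\theta^*$ are linearly independent. Their first components are Fourier transforms of the independent functions $-e^{-\beta v}\mathbf 1_{[\sigma_0-\Theta,\sigma_t]}(v)$, and $\hat\rho>0$ almost everywhere. Hence some function $\langle y,\theta-\theta^*\rangle^2-\text{const}$ takes the required values.

At $\theta^t$, the anchors attain the extreme losses, and $h$ cancels in (2). A sample with label $v$ has normalized loss
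$$u_-+(u_+-u_-)\,U(\lambda(v-\sigma_t)),$$
and the remaining non-anchor samples have normalized loss $u_-$. So rule (2) produces exactly the weights assumed in the construction. Taking $\vartheta=L/C$ in (13), with $C$ large, gives Assumption 2 and the bound (3).

For LinUpper, $u_-=0$, so all minimum values are zero. Its weights are nondecreasing in the losses, and Chebyshev's sum inequality gives $\delta^t\le0$. ∎

**Proof of Theorem 5(b).** Take any admissible $\psi$ of ratio $K$, and use $\gamma=1$, no anchors, and the prescribed weights. These are at most $K/M$. Every $\tilde f_i$ is $\kappa^{-3}e^V/m_0$-smooth. By (8), as $M\to\infty$,
$$e^{-\varepsilon\sigma_t}\delta^t\to\int_{\lambda(J-\sigma_t)}\Big(1-\frac{\omega(z)}{Z(\sigma_t)}\Big)q(z)\,dz.$$
As $\kappa\to0$, the right side tends uniformly to $1-W(0)<0$. So $\delta^t<0$ if $\kappa$ is fixed small enough and $M$ is large. Apply (13) with $\vartheta=L/C$. ∎

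**Proof of Theorem 5(c).** Use the LinUpper instance of Theorem 2 with $\varepsilon=\varepsilon_K/2$. Since $\tilde f_-=0$ and $v\ge\sigma_0-V$ on $J$, every sample loss has smoothness at most $Ce^{-(\lambda-1)\sigma_0}$ before rescaling. After rescaling, it has smoothness at most $C\vartheta(1+\vartheta S)^{\lambda-1}$.

Take $\vartheta=c'L(1+LS)^{-1+1/\lambda}$ with $c'$ small. Then $\vartheta\eta_0\le\eta_*$ and $1+\vartheta S\le2(1+LS)^{1/\lambda}$, so every $f_i$ is $L$-smooth. By (13),
$$f(\theta^T)-f^*\ge cLR^2(1+LS)^{-1+\varepsilon/\lambda}.\qquad∎$$
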